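\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\title{NOISY DUELS WITH A SECRET RESOURCE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study noisy duels in which Player~II observes how much of a divisible
resource Player~I has spent, but does not know how much he had at the
start. The resource of Player~II is known, and the effectiveness
functions $P_1$, $P_2$ are smooth and increase from $0$ to $1$.
If Player~I must spend continuously and Player~II has $m$ indivisible
units, the secret is worthless for all $m$ and all priors if and only if
$-\log(1-P_1)$ is a convex function of $1/P_2$. In that case one explicit
strategy of Player~II is optimal against all initial amounts.
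If Player~I may also spend instantaneous portions, and Player~II has one
unit or a divisible resource, we construct an exact saddle point for every
prior with compact support in $(0,\infty)$, with no convexity assumption.
\end{abstract}

\section{Introduction}

In a duel two opponents spend limited resources over a fixed period, each
trying to succeed before the other. Waiting makes a resource more
effective, but gives the opponent a chance to succeed first. A duel is
{\it noisy\/} if the actions are observed as they occur, and
{\it silent\/} if they are not \cite{kar,rad}. Fox and Kimeldorf \cite{fk}
solved the noisy duel with indivisible units on both sides. Duels with
infinitely divisible resources were studied in \cite{yan,lk,lk2}.
Positselskaya \cite{pos} solved the noisy {\it fighter-bomber\/} duel, in
which Player~I spends his resource continuously and Player~II has $m$
units. In her solution the moments of action are computed from the
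remaining resources. So Player~II has to know what his opponent has left,
although noise tells him only what his opponent has spent.

Random numbers of indivisible shots were considered in
\cite{ter,ceg,ceg2,try}. For example, in \cite{ter,try} a player has at
most one shot, and in \cite{ceg} the shots are silent and their numbers
are binomial. We know of no earlier solution of a noisy duel in which the
amount of a divisible resource is private information. In such a duel
every action is also a signal. A weak player may spend early to provoke
his opponent, and a strong one may keep quiet.

We make the initial resource of Player~I secret, keep that of Player~II
known, and obtain two results under the smoothness assumptions of
Section~2.

The first concerns the model of \cite{pos}, with continuous spending and
any~$m$. We give a necessary and sufficient condition on the effectiveness
functions under which, for every $m$, Player~II does not need to know the
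secret or even its distribution (Theorem~\ref{t:U}). The condition holds
for equal effectiveness functions and for any two powers of $t$.

The second concerns the model in which Player~I may also spend a portion
of his resource at once. Against any number of units, every nondegenerate
secret then has a positive worth (Remark~\ref{r:gain}). When Player~II has
a divisible resource or one unit, we solve the game for an arbitrary prior
with compact support in $(0,\infty)$ (Theorems~\ref{t:D} and~\ref{t:one}).
Player~I keeps quiet, spends one portion, and from then on plays as under
complete information. We do not solve the game with portions against
$m\ge2$ units, or the games in which both resources are secret.

We use the main theorem of \cite{pos}. The idea of proving the guarantee
of an uninformed player for all types of his opponent at once goes back to
Blackwell \cite{bl} and to Aumann and Maschler \cite{am}. In Section~4 the
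types are disclosed from the largest downwards, in analogy with the
Az\'ema--Yor embedding \cite{ay}. No results of these three works are
needed.

\section{Posing the problem}

The {\it effectiveness functions\/} $P_1$, $P_2$ are continuous in $[0,1]$
and twice continuously differentiable in $(0,1]$, with $P_j'>0$ there,
$P_j(0)=0$ and $P_j(1)=1$. An amount $\gamma$ spent by the $j$-th player
at the moment $t$ brings success with probability $1-(1-P_j(t))^\gamma$,
independently of the other attempts. Put
$$
q=1-P_2,\qquad f=-\log(1-P_1),\qquad g=-\log(1-P_2).
$$
The functions $f$ and $g$ increase from $0$ to $\infty$ in $[0,1)$.

The initial resource $X$ of Player~I is known to him alone. Its
distribution $\mu$, the {\it prior}, is known to both players and has
compact support in $(0,\infty)$. Let $a_0$ and $a_1$ be the least and the
greatest points of the support. Let $a(s)$, $0\le s\le1$, be the
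left-continuous quantile function of $\mu$, with $a(0)=a_0$. We may assume
that $X=a(s)$, where the {\it type\/} $s$ is uniform in $[0,1]$ and known
to Player~I.

Denote by $c(t)\le X$ the amount spent by Player~I in $[0,t]$, $t<1$. This
function is nondecreasing and right-continuous, with $c(0-)=0$. Its jumps
are called {\it portions}. All attempts of Player~I in $[0,t]$ fail with
probability $e^{-H_1(t)}$, where $H_1(t)=\int_{[0,t]}f\,dc$. We consider
three games.
\begin{enumerate}
\item In $G^\circ_{\mu m}$ the function $c$ must be continuous, with
$c(0)=0$. Player~II has $m\ge1$ units, which he uses at moments of
$[0,1]$. After each of his actions Player~I may revise the continuation
of~$c$.
\item The game $G_{\mu m}$ is the same, except that portions are allowed.
\item In $D_{\mu b}$ both players may use portions, and Player~II has a
divisible resource $b>0$. If $\beta(t)$ is its remainder, his attempts in
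$[0,t]$ fail with probability $e^{-H_2(t)}$, where
$H_2(t)=-\int_{[0,t]}g\,d\beta$.
\end{enumerate}

A pure strategy of Player~II is a measurable rule under which his actions
in $[0,t]$ depend only on the restriction of $c$ to $[0,t)$, for every
$t$. Thus he can answer a portion only after it has been used. Both
players may randomize. In $D_{\mu b}$ one may let Player~I respond to
$\beta$ by any rules that determine a play. This choice will not matter:
the optimal strategy of Player~I ignores $\beta$, and the guarantee of
Player~II holds for every realized function~$c$.

We say that a player {\it wins\/} if he succeeds and his opponent has not
succeeded earlier or at the same moment. The payoff of Player~I is $A_1>0$
if he wins, $-A_2<0$ if Player~II wins, and $0$ otherwise. Suppose that a
strategy of Player~I wins with probability at least $v$, and a strategy of
Player~II wins with probability at least $1-v$, each against every pure
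strategy of the opponent. Then these strategies form a saddle point, and
the value is $(A_1+A_2)v-A_2$. All our saddle points are obtained in this
way.

Let us state what we take from \cite[Lemma~4, Theorem~7 and
formula~(10)]{pos}. There are continuous functions
$T_k\colon[0,\infty)\to(0,1]$, $k\ge1$, continuously differentiable in
$(0,\infty)$, such that $T_k(0)=1$, $T_k(\infty)=0$, and $T_k'<0$,
$T_{k+1}<T_k$ in $(0,\infty)$. Moreover, the functions
$$
\pi_0=1,\qquad \pi_k=q(T_k)\,\pi_{k-1},\qquad L_k=1-\pi_k
$$
satisfy
\begin{equation}\label{Lk}
L_k(x)=\exp\Bigl(-\int_0^x f(T_k(u))\,du\Bigr),\qquad k\ge1 .
\end{equation}
If $X=a$ is known, the value of $G^\circ_{\mu m}$ is
$v_m(a)=A_1-(A_1+A_2)L_m(a)$.

The definition of $\pi_k$ gives the identity
\begin{equation}\label{shot}
P_2(t)+q(t)L_{k-1}(x)-L_k(x)=\pi_{k-1}(x)\bigl(P_2(t)-P_2(T_k(x))\bigr).
\end{equation}
Let $x>0$ and $k$ be the remaining resources. The {\it $T$-strategy\/} of
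Player~I is to wait while $t<T_k(x)$, and then to spend so as to keep
$t=T_k(x)$. When $k=0$ he makes $H_1$ diverge. By \eqref{Lk},
$e^{-H_1}L_k(x)$ stays constant between the actions of Player~II. By
\eqref{shot}, these actions do not increase the risk of Player~I. Hence a
$T$-strategy started at a moment $t\le T_k(x)$ fails to win with
probability at most $L_k(x)$, whatever Player~II does.

Denote the function inverse to $T_k$ by $\xi_k$. Since
$L_1(\xi_1(t))=P_2(t)$, formula \eqref{Lk} yields
\begin{equation}\label{xi}
\xi_1(t)=\int_t^1\frac{P_2'(\tau)\,d\tau}{f(\tau)P_2(\tau)} .
\end{equation}

\section{Continuous spending and $U$-strategies}

For $0<t<1$, $x>0$ and $k\ge1$ put
$$
\psi(t)=\frac{P_2(t)^2f'(t)}{P_2'(t)},\quad
r_k(x)=\frac{L_k(x)}{L_k(x)-L_{k-1}(x)},\quad
\lambda_k(t)=r_k(\xi_k(t))\,\frac{\psi(t)}{P_2(t)} .
$$
The function $\psi$ is the derivative of $f$ with respect to $-1/P_2$. So
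$\psi$ is nondecreasing exactly when $f$ is a convex function of $1/P_2$.

\begin{lm}\label{l:ineq}
If $\psi$ is nondecreasing, then for all $x>0$ and $0<t<1$
\begin{equation}\label{ineq}
L_k(x)\bigl(f(T_k(x))-f(t)\bigr)\ge
\lambda_k(t)\,\pi_{k-1}(x)\bigl(P_2(T_k(x))-P_2(t)\bigr).
\end{equation}
Moreover, $\lambda_k$ is bounded in $(0,\tau]$ for every $\tau<1$.
\end{lm}

\begin{proof}
Put $T=T_k(x)$. By convexity,
\begin{equation}\label{tangent}
f(T)-f(t)\ge\psi(t)\,\frac{P_2(T)-P_2(t)}{P_2(t)P_2(T)} .
\end{equation}
Since $L_k-L_{k-1}=\pi_{k-1}P_2(T_k)$, we have
$L_k(x)=r_k(x)\pi_{k-1}(x)P_2(T)$. Hence the left side of \eqref{ineq} is
at least
$$
r_k(x)\,\frac{\psi(t)}{P_2(t)}\,\pi_{k-1}(x)\bigl(P_2(T)-P_2(t)\bigr).
$$
The function $r_k$ is nonincreasing. Indeed, $r_1=1$, and for $k\ge2$ the
ratio $L_{k-1}/L_k$ decreases by \eqref{Lk}, because $T_k<T_{k-1}$. As
$T-t$ has the sign of $\xi_k(t)-x$, we get
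$$
\bigl(r_k(x)-r_k(\xi_k(t))\bigr)\bigl(P_2(T)-P_2(t)\bigr)\ge0,
$$
and \eqref{ineq} follows. For the last assertion, apply \eqref{ineq} with
a fixed $x$ such that $T_k(x)>\tau$.
\end{proof}

The point of the lemma is that one coefficient $\lambda_k(t)$ serves all
$x$. It allows us to define a universal strategy of Player~II, or
{\it $U$-strategy}. Suppose that he has $k$ units left and that his last
action was at the moment $\tau$ (initially $\tau=0$). He draws a new
standard exponential variable and acts as soon as
$\int_\tau^t\lambda_k\,dc$ reaches it. If this does not happen for $t<1$,
he acts at $t=1$. This rule involves neither $X$ nor $\mu$.

\begin{lm}\label{l:U}
Let $\psi$ be nondecreasing. In $G^\circ_{\mu m}$, for every value of $X$
and every strategy of Player~I, the $U$-strategy wins with probability at
least $L_m(X)$.
\end{lm}

\begin{proof}
We show by induction in $k$ that the $U$-strategy, started at any moment
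$\tau<1$ with $k$ units against a resource $x\ge0$, wins with probability
at least $L_k(x)$. For $k=0$ this is clear, as $L_0=0$.

Let $k\ge1$ and fix a pure strategy of Player~I. Let $c(t)$ be his spending
and $\alpha(t)=x-c(t)+c(\tau)$ his remainder, as long as Player~II does
not act. The probability that up to $t$ Player~II has not acted and
Player~I has not succeeded is
$$
\zeta(t)=\exp\Bigl(-\int_\tau^t(f+\lambda_k)\,dc\Bigr).
$$
Put
$$
Z(t)=\int_\tau^t\zeta\lambda_k\bigl(P_2+qL_{k-1}(\alpha)\bigr)\,dc
+\zeta(t)L_k(\alpha(t)).
$$
An action at $t=1$ is surely successful, and $L_k\le1$. So by the inductive
assumption Player~II wins with probability at least $Z(1-)$. The function
$Z$ is continuous, and $Z(\tau)=L_k(x)$. While $\alpha>0$, formula
\eqref{Lk} gives
$$
dZ=\zeta\Bigl[\lambda_k\bigl(P_2+qL_{k-1}(\alpha)-L_k(\alpha)\bigr)
+L_k(\alpha)\bigl(f(T_k(\alpha))-f\bigr)\Bigr]dc .
$$
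The bracket is nonnegative by \eqref{shot} and \eqref{ineq}. Once
$\alpha=0$, the function $Z$ is constant. Therefore $Z(1-)\ge L_k(x)$.
\end{proof}

Without convexity, a weak player can profitably imitate a strong one.

\begin{lm}\label{l:conv}
If $\psi$ is not nondecreasing, there is a two-point prior $\mu$ for which
Player~I can guarantee strictly more than $\int v_1\,d\mu$ in
$G^\circ_{\mu1}$.
\end{lm}

\begin{proof}
Write $L$, $\xi$ for $L_1$, $\xi_1$. There is an open interval $J$ in which
$\psi'<0$. For distinct $t,T\in J$ the inequality \eqref{tangent} is
strictly reversed, that is,
\begin{equation}\label{rev}
L(x)\bigl(f(T_1(x))-f(t)\bigr)<\lambda_1(t)\bigl(L(x)-P_2(t)\bigr)
\end{equation}
for $t\in J$ and $x\in\xi(J)$, $x\ne\xi(t)$. For $x=\xi(t)$ both sides
vanish.

Choose $\tau_1<\tau_2$ in $J$ so close that, with
$h=\xi(\tau_1)-\xi(\tau_2)$, the segment
$[\xi(\tau_1)-3h,\,\xi(\tau_1)+h]$ lies in $\xi(J)$. For
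$t\in[\tau_1,\tau_2]$ put
$$
a^\pm=\xi(\tau_1)\pm h,\qquad c(t)=2\bigl(\xi(\tau_1)-\xi(t)\bigr),\qquad
\alpha^\pm(t)=a^\pm-c(t),
$$
and let $c=0$ before $\tau_1$. Then $\alpha^\pm(t)\in\xi(J)$,
$\alpha^-(t)<\xi(t)$ and $\alpha^+(\tau_2)=\xi(\tau_2)$. Put
$$
n=e^{-H_1}P_2,\qquad n^\pm=e^{-H_1}L(\alpha^\pm).
$$
By \eqref{xi}, $n(t)=P_2(\tau_1)^2/P_2(t)$, so $n'<0$. Also $n^->n$ and
$n^+(\tau_2)=n(\tau_2)$. Define $\rho$ by
\begin{equation}\label{rho}
\bigl((1+\rho)n\bigr)'=n^-\rho',\qquad \rho(\tau_2)=0 .
\end{equation}
Then $\rho'/(1+\rho)=n'/(n^--n)<0$, so $\rho>0$ in $[\tau_1,\tau_2)$.

Give the amounts $a^+$ and $a^-$ the weights $1$ and $\rho(\tau_1)$; we
omit the normalizing factor. With either amount Player~I follows $c$ and
then switches to the $T$-strategy. With $a^+$ he switches at $\tau_2$.
With $a^-$ he switches at a random moment, which exceeds $t$ with
probability $\rho(t)/\rho(\tau_1)$. If Player~II acts and fails, Player~I
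makes $H_1$ diverge and wins.

Fix a pure strategy of Player~II, and let $\tau$ be his action moment
against the amount $a^+$. If $\tau_1\le\tau\le\tau_2$, the weighted
probability that Player~I does not win is at most
$$
(1+\rho(\tau))n(\tau)-\int_{\tau_1}^\tau n^-\rho'\,dt
=(1+\rho(\tau_1))n(\tau_1).
$$
If Player~II acts later or never, the bound for $\tau=\tau_2$ applies. If
$\tau<\tau_1$, the weighted probability is $(1+\rho(\tau_1))P_2(\tau)$,
which is smaller.

It remains to show that this bound is less than
$L(a^+)+\rho(\tau_1)L(a^-)$. This means that $N(\tau_1)>0$, where
$N=n^++\rho n^--(1+\rho)n$. By \eqref{Lk} and \eqref{rev},
$$
(n^\pm)'=n^\pm\bigl(f(T_1(\alpha^\pm))-f\bigr)c'\le\lambda_1(n^\pm-n)c',
$$
and the inequality for $n^-$ is strict. By \eqref{rho},
$N'=(n^+)'+\rho(n^-)'<\lambda_1c'N$ in $(\tau_1,\tau_2)$. Thus
$N\exp(-\int_{\tau_1}^t\lambda_1\,dc)$ strictly decreases. Since
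$N(\tau_2)=0$, we get $N(\tau_1)>0$.
\end{proof}

\begin{thm}\label{t:U}
The following conditions are equivalent.
\begin{enumerate}
\item[(a)] The function $-\log(1-P_1)$ is a convex function of $1/P_2$.
\item[(b)] For every $m$, Player~II has one strategy which is optimal in
$G^\circ_{\mu m}$ for all priors $\mu$.
\item[(c)] For all $m$ and $\mu$, the game $G^\circ_{\mu m}$ has the value
$\int v_m\,d\mu$.
\item[(d)] For all two-point priors $\mu$, the game $G^\circ_{\mu1}$ has
the value $\int v_1\,d\mu$.
\end{enumerate}
Under these conditions the $T$-strategy and the $U$-strategy form a saddle
point of $G^\circ_{\mu m}$.
\end{thm}

\begin{proof}
Under (a), the $T$-strategy wins with probability at least
$1-\int L_m\,d\mu$, and by Lemma~\ref{l:U} the $U$-strategy wins with
probability at least $\int L_m\,d\mu$. This proves the last assertion
and (b). A strategy as in (b) is optimal for all one-point priors, so it
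holds Player~I to $v_m(X)$ for every $X$. Together with the $T$-strategy
this gives (c). Clearly (c) implies (d), and (d) implies (a) by
Lemma~\ref{l:conv}.
\end{proof}

Condition (a) holds if $P_1=P_2=P$, when $\psi=P^2/(1-P)$. It also holds
if $P_j(t)=t^{\gamma_j}$ with any $\gamma_1,\gamma_2>0$, when
$\psi=(\gamma_1/\gamma_2)\,t^{\gamma_1+\gamma_2}/(1-t^{\gamma_1})$.
The continuity of spending is essential in Theorem~\ref{t:U}.

\begin{rem}\label{r:gain}
If $a_0<a_1$, then for every $m$ Player~I can guarantee strictly more than
$\int v_m\,d\mu$ in $G_{\mu m}$.
\end{rem}

\begin{proof}
Take $x\in(a_0,a_1)$ and put $t=T_m(x)$. Let Player~I use the $T$-strategy
with one exception. If $X>x$, then with probability $\eps$ he waits until
$t$, spends the portion $X-x$, and only then starts the $T$-strategy.

Suppose that Player~II, observing no spending, does not act in $[0,t]$.
In the exceptional case Player~I then fails to win with probability at
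most $e^{-f(t)(X-x)}L_m(x)$. By \eqref{Lk} this is less than $L_m(X)$.

Suppose that Player~II does act in $[0,t]$. By \eqref{shot}, for every
$X<x$ the bound $L_m(X)$ improves by at least
$\pi_{m-1}(X)(P_2(T_m(X))-P_2(t))>0$. The total improvement does not
depend on $\eps$, while the exceptional case costs at most $\eps$. It
remains to take $\eps$ small.
\end{proof}

\section{Portions and $\sigma$-strategies}

From now on no convexity is assumed. We begin with the game $D_{\mu b}$.
For $0<t<1$ and $\theta>0$ put
$$
w(t,\theta)=\frac{\theta f(t)}{\theta f(t)+g(t)},\quad
x(t,\theta)=\int_t^1\frac{\theta g'\,d\tau}{g(\theta f+g)},\quad
y(t,\theta)=\int_t^1\frac{f'\,d\tau}{f(\theta f+g)} .
$$
For fixed $\theta$, the functions $x$ and $y$ are the remainders along an
optimal play of the duel with known divisible resources, and $w$ is the
probability that Player~I wins (compare \cite{yan,lk,lk2}). This will be
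the case $a_0=a_1$ of Theorem~\ref{t:D}. We use only the following
properties.

\begin{lm}\label{l:surf}
We have $x_t=-wg'/(fg)$, $y_t=-(1-w)f'/(fg)$, $x_\theta>0>y_\theta$, and
\begin{gather}
dw=(1-w)f\,dx-wg\,dy,\label{dw}\\
x\le\theta/g,\qquad y\le1/(\theta f),\qquad (1-w)e^{fx}\le1 .\label{bounds}
\end{gather}
As $t\to0$, we have $x\to\infty$ for each $\theta$, and $y\to\infty$
uniformly in $\theta\le1$.
\end{lm}

\begin{proof}
The formulas for $x_t$ and $y_t$ are immediate. Since
$w_t=w(1-w)(f'/f-g'/g)$, they give \eqref{dw} in the direction of $t$.
Next,
$$
x_\theta=\int_t^1\frac{g'\,d\tau}{(\theta f+g)^2},\qquad
y_\theta=-\int_t^1\frac{f'\,d\tau}{(\theta f+g)^2},\qquad
x_\theta-\theta y_\theta=\frac1{\theta f+g}.
$$
Hence $(1-w)fx_\theta-wgy_\theta=fg/(\theta f+g)^2=w_\theta$, which
completes the proof of \eqref{dw}. The first two bounds follow by dropping
one term of the sum $\theta f+g$. Replacing $f(\tau)$ by $f(t)$ in the
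integral for $x$ gives $fx\le\log(1+\theta f/g)$, which is the third
bound. Finally, $\theta f+g$ is bounded in $(0,1/2]$, while the integrals
of $g'/g$ and $f'/f$ diverge at $0$.
\end{proof}

Put $\omega=y_t/y_\theta>0$ and
$$
\kappa(z)=\frac z{e^z-1}\quad(z>0),\qquad \kappa(z)=1\quad(z\le0).
$$
The function $\kappa$ is nonincreasing and $z+\kappa(z)$ is increasing; for
$z>0$ the latter equals $z/(1-e^{-z})$. In particular, $\kappa$ is
Lipschitz.

Consider the following system for functions $\sigma$, $\theta$, $E$, $V$
of the type $s$:
\begin{equation}\label{sys}
\begin{aligned}
V\,\frac{g'}{g}\,\sigma'&=-E(1-e^{-z}),&\quad
\theta'&=-(1-\kappa(z))\,\omega\,\sigma',\\
E'&=-\kappa(z)(1-w)E\,\frac{f'}{f}\,\sigma',&
V'&=E\bigl(1-(1-w)e^{-z}\bigr).
\end{aligned}
\end{equation}
Here $z=f\cdot(a(s)-x)$. The functions $f$, $g$, $f'$, $g'$ are taken at
$\sigma(s)$, and $w$, $x$, $\omega$ at $(\sigma(s),\theta(s))$. The
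boundary conditions are
\begin{equation}\label{bc}
V(0)=0,\quad x(\sigma(0),\theta(0))=a_0,\quad
y(\sigma(1),\theta(1))=b,\quad E(1)=1 .
\end{equation}
The type $s$ will open fire at the moment $\sigma(s)$ with a portion that
fails with probability $e^{-z}$. He will survive until that moment with
probability $E(s)$, and win with probability $V'(s)$.

\begin{lm}\label{l:exist}
The problem \eqref{sys}, \eqref{bc} has an absolutely continuous solution
in $[0,1]$ such that $0<\sigma<1$, $\theta>0$, $E>0$, $z\ge0$, and
$V(s)>0$ for $s>0$. For every such solution $\sigma$ is nonincreasing, and
$z(s)>0$ whenever $a(s)>a_0$.
\end{lm}

\begin{proof}
By Lemma~\ref{l:surf}, for $a,\vartheta>0$ the equation $x(t,\vartheta)=a$
has a unique root $t(a,\vartheta)$, which is continuous and increasing in
$\vartheta$. Fix $\eps\in(0,1)$. Replace $z$ by $\max(z,0)$ in
\eqref{sys}, and take the initial values
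\begin{equation}\label{init}
\sigma(0)=t(a_0,\vartheta),\quad\theta(0)=\vartheta,\quad
E(0)=1,\quad V(0)=\eps .
\end{equation}
Solved for the derivatives, the system is measurable in $s$ and locally
Lipschitz in the unknowns in $(0,1)\times(0,\infty)^3$, uniformly in $s$.
Along its solution $\sigma$ is nonincreasing, while $\theta$, $E$, $V$ and
$x(s)=x(\sigma(s),\theta(s))$ are nondecreasing. So is
$y(s)=y(\sigma(s),\theta(s))$, whose derivative is $\kappa y_t\sigma'$.

We claim that $x(s)\le a(s)$, so that the replacement of $z$ has no
effect. Otherwise, let $r<s$ be the last point at which $x(r)\le a(s)$.
In $(r,s]$ we have $z<0$, so $\sigma$ and $\theta$ are constant in
$[r,s]$. Then $x(s)=x(r)$, a contradiction.

Since $x(\sigma,\vartheta)\le x(\sigma,\theta)\le a_1$, we have
$t(a_1,\vartheta)\le\sigma\le t(a_0,\vartheta)$. By \eqref{bounds},
\begin{equation}\label{ybound}
y(t(a_0,\vartheta),\vartheta)\le y(s)\le
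\frac1{\theta(s)f(t(a_1,\vartheta))}\le
\frac1{\vartheta f(t(a_1,\vartheta))} .
\end{equation}
This bounds $\theta$ from above. Also $E(s)\le f(\sigma(0))/f(\sigma(s))$
and $V'\le E$. Therefore the solution stays in a compact part of the
domain, exists in $[0,1]$, and depends continuously on $\vartheta$.

As $\vartheta\to\infty$, the right side of \eqref{ybound} tends to $0$. As
$\vartheta\to0$, the inequality $a_0\le\vartheta/g(t(a_0,\vartheta))$ shows
that $t(a_0,\vartheta)\to0$, so the left side tends to $\infty$. Hence we
can choose $\vartheta$ with $y(1)=b$, and this $\vartheta$ lies in a
compact part of $(0,\infty)$ which does not depend on $\eps$.

For the solutions so chosen, $(\sigma,\theta,E)$ stays in a fixed compact
set. Since $w\le V'\le E$, we have $C^{-1}s\le V(s)\le\eps+Cs$ with a
constant $C$ independent of $\eps$. So all the derivatives are bounded by
a constant times $1/s$. By the Arzel\`a--Ascoli theorem, along a sequence
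$\eps\to0$ the solutions converge locally uniformly in $(0,1]$. The limit
satisfies \eqref{sys} in integral form, and $a_0\le x(s)\le a(s)$. Its
components are monotone, bounded and locally Lipschitz, so they extend to
absolutely continuous functions in $[0,1]$, with $V(0)=0$ and $x(0)=a_0$.
Dividing $E$ and $V$ by $E(1)$ preserves \eqref{sys} and gives \eqref{bc}.

For any solution with the stated properties, the first equation gives
$\sigma'\le0$. If $a(s)>a_0$, choose $r\in(0,s)$ with $x(r)<a(s)$. In
$[r,s]$ the derivative of $x(\cdot)$ is at most a constant times
$a(s)-x(\cdot)$. By Gronwall's inequality, $x(s)<a(s)$.
\end{proof}

Fix such a solution and pass from types to time. Put $t_0=\sigma(1)$,
$t_1=\sigma(0)$ and
\begin{equation}\label{S}
S(t)=\max\{s:\sigma(s)\ge t\},\qquad a^*(t)=a(S(t))\qquad(0\le t\le t_1).
\end{equation}
Both functions are nonincreasing. We have $S(t)=1$ for $t\le t_0$, and
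$\sigma(S(t))=t$ in $[t_0,t_1]$. Moreover, $S(\sigma(s))=s$ wherever
$\sigma'(s)\ne0$. Hence for bounded measurable $\varphi$ and
$t\in[t_0,t_1]$
$$
-\int_{S(t)}^1\varphi(s)\sigma'(s)\,ds=\int_{t_0}^t\varphi(S(\tau))\,d\tau .
$$
Put $\theta^*(t)=\theta(S(t))$ and
$z^*(t)=f(t)(a^*(t)-x(t,\theta^*(t)))\ge0$. The functions $\theta$ and $E$
are constant wherever $\sigma$ is. So $\theta^*(\sigma(s))=\theta(s)$, and
\eqref{sys} gives, in $[t_0,t_1]$,
\begin{gather}
\frac{d\theta^*}{dt}=-(1-\kappa(z^*))\,\omega(t,\theta^*),\label{thstar}\\
E(s)=\exp\Bigl(-\int_{t_0}^{\sigma(s)}
\kappa(z^*)\bigl(1-w(t,\theta^*)\bigr)\,d\log f\Bigr).\label{Estar}
\end{gather}

The {\it $\sigma$-strategy of Player~I\/} is as follows. The type $s$
spends nothing before $\sigma(s)$. For $t\ge\sigma(s)$ he keeps his
remainder equal to $x(t,\theta(s))$. Thus he opens fire with the portion
$a(s)-x(\sigma(s),\theta(s))\ge0$.

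Under the {\it $\sigma$-strategy of Player~II\/} nothing is spent before
$t_0$. For $t\ge t_0$ the remainder is $\beta(t)=y(t,\tilde\theta(t))$,
where
\begin{gather}
\frac{d\tilde\theta}{dt}=-(1-\kappa(\tilde z))\,\omega(t,\tilde\theta),
\qquad\tilde\theta(t_0)=\theta(1),\label{II}\\
\tilde z=f(t)\bigl(a^*(t)-c(t)-x(t,\tilde\theta)\bigr)\ \ (t\le t_1),
\qquad\tilde z=0\ \ (t>t_1).\nonumber
\end{gather}
For $c\equiv0$ the solution in $[t_0,t_1]$ is $\theta^*$, by
\eqref{thstar}. The right side of \eqref{II} is nonpositive, locally
Lipschitz in $\tilde\theta$ and nondecreasing in $c$. By the comparison
theorem, for every $c$ the solution exists, is unique, and satisfies
\begin{equation}\label{comp}
\theta^*(t)\le\tilde\theta(t)\le\theta(1)\qquad(t_0\le t\le t_1).
\end{equation}
It depends only on the past of $c$. We have
$\beta'=\kappa(\tilde z)y_t<0$, so that
\begin{equation}\label{H2}
dH_2=-g\,d\beta=\kappa(\tilde z)(1-w)\,d\log f .
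\end{equation}

\begin{lm}\label{l:I}
In $D_{\mu b}$ the $\sigma$-strategy of Player~I wins with probability at
least $V(1)$ against every strategy of Player~II.
\end{lm}

\begin{proof}
Fix a type $s$. We compare the actual remainder $\beta$ of Player~II with
the function $\beta^s$ equal to $b$ before $t_0$, to $y(t,\theta^*(t))$ in
$[t_0,\sigma(s)]$, and to $y(t,\theta(s))$ afterwards. Let $H_2^s$
correspond to $\beta^s$. By \eqref{thstar} and \eqref{Estar},
$e^{-H_2^s(\sigma(s))}=E(s)$. Put
$$
R_s(t)=\int_{[t,1)}e^{-H_2^s}\,d\bigl(1-e^{-H_1}\bigr).
$$
This is the probability that the type $s$ wins against $\beta^s$ at the
moment $t$ or later. With all functions taken at $s$ as in \eqref{sys},
put
$$
M(s)=Ee^{-z}wg,\qquad W(s)=E\bigl(1-(1-w)e^{-z}\bigr).
$$
For $t>\sigma(s)$ and $w=w(t,\theta(s))$ we have
$$
dH_1+dH_2^s=w\,d\log g+(1-w)\,d\log f=d\log(wg).
$$
So $e^{-H_1-H_2^s}wg$ is constant there and equals $M(s)$. Consequently
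$$
R_s(t)=\int_t^1\frac{M(s)g'}{g^2}\,d\tau=\frac{M(s)}{g(t)}
\qquad(t>\sigma(s)).
$$
Adding the contribution $E(1-e^{-z})$ of the portion, we get $R_s(t)=W(s)$
for $t\le\sigma(s)$. In particular, $gR_s$ is bounded.

Fix a pure strategy of Player~II and put $\delta_s=\beta^s-\beta$. The type
$s$ wins with probability $\int e^{-H_2}\,d(1-e^{-H_1})$. By the inequality
$e^{-H_2}\ge e^{-H_2^s}(1-H_2+H_2^s)$ and Fubini's theorem, this is at
least
$$
W(s)-\int_{[0,1)}gR_s\,d\delta_s\ \ge\
W(s)-\int_{[0,\sigma(s)]}\bigl(g(t)W(s)-M(s)\bigr)\,d\delta_s(t).
$$
In the last step we used $\delta_s(0-)=0$ and
$\delta_s(1-)=-\beta(1-)\le0$.

In $[0,\sigma(s)]$ Player~II acts as he would against $c\equiv0$. So in
this segment $\delta_s$ coincides with a function $\delta$ that does not
depend on $s$. By \eqref{sys}, $V'=W$ and $(g(\sigma)V)'=M$. Integrating
over $s$, we find that Player~I wins with probability at least
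$$
V(1)-\int_{[0,t_1]}\bigl(g(t)-g(\sigma(S(t)))\bigr)V(S(t))\,d\delta(t).
$$
The integrand vanishes in $[t_0,t_1]$. In $[0,t_0)$ it is negative, and
$\delta=b-\beta$ is nondecreasing. This proves the lemma.
\end{proof}

Player~II must be protected against every function $c$, including bluffs
and repeated portions. The next lemma reduces this to the case
$c\equiv0$. We state it in a form that also covers one indivisible unit.

Let $\sigma\colon[0,1]\to(0,1)$ be continuous and nonincreasing, and define
$t_0$, $t_1$, $a^*$ as in \eqref{S}. Call a triple $(Y,K,B)$ of functions
in $[t_0,1)$ {\it admissible\/} if $Y$ is measurable and locally bounded,
$K$ and $B>0$ are locally absolutely continuous, $K(t_0)=0$, and
\begin{equation}\label{adm}
dK=\kappa(z)Be^{-fY}d\log f,\qquad
d\log B=\bigl(fY-\kappa(z)\bigr)\,d\log f .
\end{equation}
In \eqref{adm}, $z=f\cdot(a^*-Y)$ for $t\le t_1$, and $z=0$ for $t>t_1$.

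\begin{lm}\label{l:II}
Let $(Y,K,B)$ and $(Y^*,K^*,B^*)$ be admissible, with $B(t_0)\ge B^*(t_0)$
and $Y^*\le\min(Y,a^*)$ in $[t_0,t_1]$. Fix $s$, and suppose that $K$ and
$Be^{-fa(s)}$ are bounded. Then
$$
K(1-)\ge K^*(\sigma(s))+B^*(\sigma(s))\,e^{-f(\sigma(s))a(s)} .
$$
\end{lm}

\begin{proof}
Put $\Phi(t,a)=K(t)+B(t)e^{-f(t)a}$, and define $\Phi^*$ and $z^*$ from the
second triple. By \eqref{adm}, for almost all $t$ and all $a$,
\begin{equation}\label{Phit}
\Phi_t=Be^{-fa}\bigl[\kappa(z)(e^u-1)-u\bigr]\frac{f'}f,
\qquad u=f\cdot(a-Y).
\end{equation}
If $z\le0$, the bracket equals $e^u-1-u\ge0$. If $u\ge z>0$, it is
nonnegative because $\kappa(z)\ge\kappa(u)$. Therefore
\begin{equation}\label{mono}
\Phi_t(t,a)\ge0\quad\text{if }t>t_1,\text{ or if }t\le t_1\text{ and }
a\ge a^*(t).
\end{equation}
For the second triple $z^*\ge0$, and so $\Phi^*_t(t,a^*(t))=0$ in
$[t_0,t_1]$.

In this segment $z\le z^*$, and hence
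$$
d\log(B/B^*)=\bigl(z^*+\kappa(z^*)-z-\kappa(z)\bigr)\,d\log f\ge0 .
$$
Thus $B\ge B^*$. So for $t\in[t_0,t_1]$ the difference
$\Delta=\Phi-\Phi^*$ satisfies
$$
\Delta(t_0,a)\ge0,\qquad\Delta_a(t,a)\le0,\qquad
\Delta_t(t,a^*(t))\ge0\ \text{ for almost all }t .
$$

Now put $a=a(s)$ and $\tau=\sigma(s)$. In $[t_0,\tau]$ we have $a^*\ge a$,
and so
$$
\Delta_t(t,a)\ge-\int_a^{a^*(t)}\Delta_{ta}(t,r)\,dr .
$$
For $a\le r\le a_1$ let $\tau(r)=\sup\{t\in[t_0,\tau]:a^*(t)\ge r\}$. We
integrate over $t$ and change the order of integration, using that $a^*$
is nonincreasing and $a^*(t_0)=a_1$:
\begin{align*}
\Delta(\tau,a)-\Delta(t_0,a)
&\ge\int_a^{a_1}\bigl(\Delta_a(t_0,r)-\Delta_a(\tau(r),r)\bigr)\,dr\\
&\ge\Delta(t_0,a_1)-\Delta(t_0,a).
\end{align*}
Hence $\Delta(\tau,a)\ge0$. In $(\tau,t_1]$ we have $a^*\le a$. So by
\eqref{mono}
\begin{equation}\label{final}
K(t)+B(t)e^{-f(t)a}\ge\Phi^*(\tau,a)\qquad\text{for all }t\ge\tau .
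\end{equation}

For $t>t_1$, formulas \eqref{adm} and \eqref{Phit} give
$$
d(\Phi+K)=Be^{-fa}(2e^u-1-u)\,d\log f\ge(\log2)\,Be^{-fa}\,d\log f .
$$
The function $\Phi+K$ is bounded, while $\log f\to\infty$. Therefore
$Be^{-fa}\to0$ along some sequence $t\to1$. It remains to pass to the limit
in \eqref{final}.
\end{proof}

\begin{thm}\label{t:D}
Let $P_1$, $P_2$ be as in Section~2, let $\mu$ be any prior with compact
support in $(0,\infty)$, and let $b>0$. For any solution of \eqref{sys},
\eqref{bc} as in Lemma~\ref{l:exist}, the $\sigma$-strategies form a saddle
point of $D_{\mu b}$. The value of the game is $(A_1+A_2)V(1)-A_2$.
\end{thm}

\begin{proof}
Let Player~II use his $\sigma$-strategy, and let the type $s$ realize an
arbitrary function $c\le a(s)$. Taking $w$ and $x$ at
$(t,\tilde\theta(t))$, put
$$
Y=c+x,\qquad K(t)=\int_{t_0}^te^{-H_1-H_2}\,dH_2,\qquad
B=e^{-H_1-H_2}(1-w)e^{fY}.
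$$
Since $H_2$ is continuous, simultaneous success has probability zero. So
$K(1-)$ is the probability that Player~II wins.

Let us check that this triple is admissible. The first equation in
\eqref{adm} follows from \eqref{H2}. Integration by parts gives
$f(t)c(t)-H_1(t)=\int_0^tc\,df$, so $B$ is locally absolutely continuous
even if $c$ has jumps. By \eqref{dw} and \eqref{H2},
$$
d\bigl(\log(1-w)+fx\bigr)=x\,df+\frac{wg}{1-w}\,d\beta
=x\,df-\kappa(\tilde z)w\,d\log f .
$$
Adding $c\,df-dH_2$, we get the second equation in \eqref{adm}.

Let $(Y^*,K^*,B^*)$ be the triple corresponding to $c\equiv0$. In
$[t_0,t_1]$ we have $Y^*=x(t,\theta^*)\le a^*$, and $Y^*\le Y$ by
\eqref{comp}. Also $B(t_0)=B^*(t_0)\exp\int_0^{t_0}c\,df\ge B^*(t_0)$.
Finally, $K\le1$, and $Be^{-fa(s)}\le1$ by \eqref{bounds}, because
$c\le a(s)$. By Lemma~\ref{l:II} and \eqref{Estar}, Player~II wins against
the type $s$ with probability at least
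$$
1-E+E(1-w)e^{-z}=1-W(s),
$$
where the functions are taken at $s$ as in \eqref{sys}. The integral over
$s$ is $1-V(1)$. Together with Lemma~\ref{l:I} this proves the theorem.
\end{proof}

For the fighter-bomber duel with one unit, the system \eqref{sys} is
replaced by a single equation:
\begin{equation}\label{one}
\bigl(sP_2(\sigma)\bigr)'=P_2(\sigma)e^{-z},\quad
z=f(\sigma)\bigl(a(s)-\xi_1(\sigma)\bigr),\quad\sigma(0)=T_1(a_0).
\end{equation}

\begin{thm}\label{t:one}
Let $P_1$, $P_2$ and $\mu$ be as in Theorem~\ref{t:D}. The problem
\eqref{one} has a nonincreasing absolutely continuous solution
$\sigma\colon[0,1]\to(0,1)$ with $z\ge0$. For any such solution define
$t_0$, $t_1$, $a^*$ as in \eqref{S}. Then $G_{\mu1}$ has the value
$A_1-(A_1+A_2)P_2(t_0)$, and the following strategies form a saddle point.

The type $s$ waits until $\sigma(s)$, spends the portion
$a(s)-\xi_1(\sigma(s))$, and continues with the $T$-strategy. If Player~II
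acts and fails, Player~I makes $H_1$ diverge.

Player~II acts at a random moment after $t_0$. The probability that he has
not acted by the moment $t$ is
$$
\zeta(t)=\exp\Bigl(-\int_{t_0}^t\kappa(\tilde z)\,d\log f\Bigr),
$$
where $\tilde z=f\cdot(a^*-c-\xi_1)$ for $t\le t_1$, and $\tilde z=0$ for
$t>t_1$.
\end{thm}

\begin{proof}
For $\eps>0$ consider the problem
\begin{equation}\label{oneeps}
(s+\eps)P_2'(\sigma)\sigma'=-P_2(\sigma)\bigl(1-e^{-\max(z,0)}\bigr),
\qquad\sigma(0)=T_1(a_0).
\end{equation}
Its solution is nonincreasing, and is constant in every interval where
$z<0$. As in Lemma~\ref{l:exist}, this gives
$a_0\le\xi_1(\sigma(s))\le a(s)$. So $\sigma$ stays in
$[T_1(a_1),T_1(a_0)]$, and $|\sigma'|\le C/s$ uniformly in $\eps$. A limit
along a sequence $\eps\to0$ is the required solution.

Fix a pure strategy of Player~II, and let $\tau$ be his action moment
against $c\equiv0$ (put $\tau=1$ if he never acts). A type with
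$\sigma(s)\ge\tau$ fails to win with probability at most $P_2(\tau)$. A type
with $\sigma(s)<\tau$ fails to win with probability at most
$e^{-z}L_1(\xi_1(\sigma))=e^{-z}P_2(\sigma)$. The total is at most
$$
Q(\tau)=\int_{\{\sigma\ge\tau\}}P_2(\tau)\,ds
+\int_{\{\sigma<\tau\}}P_2(\sigma)e^{-z}\,ds .
$$
By \eqref{one}, $Q(\tau)=P_2(t_0)$ for all $\tau\ge t_0$. For $\tau<t_0$ we
have $Q(\tau)=P_2(\tau)$. Hence Player~I wins with probability at least
$1-P_2(t_0)$.

Now let the type $s$ plan an arbitrary function $c\le a(s)$ for the period
before the action of Player~II. Put
$$
Y=c+\xi_1,\qquad K(t)=-\int_{t_0}^te^{-H_1}P_2\,d\zeta,\qquad
B=\zeta e^{-H_1}P_2\,e^{fY}.
$$
Player~II wins with probability $K(1-)$. By \eqref{xi},
$d\log(P_2e^{f\xi_1})=\xi_1\,df$ and $P_2e^{f\xi_1}\le1$. Together with
$fc-H_1=\int_0^tc\,df$, this shows that the triple is admissible and that
$Be^{-fa(s)}\le1$. Mark with a star the functions corresponding to
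$c\equiv0$. Then $B(t_0)\ge B^*(t_0)$, and $Y^*=\xi_1\le\min(Y,a^*)$ in
$[t_0,t_1]$. By Lemma~\ref{l:II},
$$
K(1-)\ge-\int_{t_0}^{\sigma(s)}P_2\,d\zeta^*
+\zeta^*(\sigma(s))P_2(\sigma(s))e^{-z(s)} .
$$
Since $\zeta^*(1-)=0$, the integral of the right side over $s$ equals
$-\int_{t_0}^1Q\,d\zeta^*=P_2(t_0)$. So Player~II wins with probability at
least $P_2(t_0)$.
\end{proof}

\section{Conclusions}

\begin{enumerate}
\item Suppose that Player~I spends continuously and that $-\log(1-P_1)$ is
convex in $1/P_2$. Then Player~II, with any number of units, gains nothing
from information about the initial resource of his opponent.
\item In that case it is enough for him to return fire at random: he
answers a small amount $dc$ with probability $\lambda_k(t)\,dc$. For one
unit and equal effectiveness functions $P$, the coefficient is $P/(1-P)$.
\item If the convexity condition fails, continuous bluffing is profitable
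already against one unit, for a suitable two-point prior.
\item If portions are allowed, every nondegenerate secret is profitable
against any number of units.
\item Against one unit or a divisible resource, Player~I needs only one
portion. The more he has, the earlier he uses it. His remainder after the
portion is determined by the moment of its use, so nothing is secret
afterwards.
\item In the same two games Player~II starts at $t_0$ even if he has
observed nothing. Until $t_1$ he takes $a^*(t)$, the largest amount with
which an optimal opponent could still be quiet, and subtracts the observed
spending. The result enters his intensity through the factor
$\kappa(\tilde z)$.
\end{enumerate}

\section{Appendix. Numerical solution of the game}

The system \eqref{sys} is singular at $s=0$, where $V=0$. The proof of
Lemma~\ref{l:exist} gives a way around this, with an error bound. Fix
$\eps>0$.

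Stage 1. For a trial value $\vartheta>0$ integrate \eqref{sys} in $[0,1]$
from the initial values \eqref{init}, but with
$V(0)=\eps\,w(\sigma(0),\vartheta)$.

Stage 2. Find by bisection a value of $\vartheta$ for which
$y(\sigma(1),\theta(1))=b$. The bounds \eqref{ybound} do not depend on
$V(0)$ and provide an initial interval. Compute
$$
V_\eps=\frac{V(1)}{(1+\eps)E(1)} .
$$

To interpret this number, extend the solution to $[-\eps,0]$, keeping
$\sigma$, $\theta$, $E$ constant and putting
$V(s)=(s+\eps)\,w(\sigma(0),\vartheta)$. After rescaling $s$, $V$ and $E$
we obtain an exact solution of \eqref{sys}, \eqref{bc} for the prior
$(\mu+\eps\delta_{a_0})/(1+\eps)$, where $\delta_{a_0}$ is the unit mass at
$a_0$. By Theorem~\ref{t:D}, the value for this prior is
$(A_1+A_2)V_\eps-A_2$. The change of prior alters the expected payoff of
any pair of strategies by at most $(A_1+A_2)\eps$. So, apart from the
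errors of integration and bisection, the computed value differs from that
of $D_{\mu b}$ by at most $(A_1+A_2)\eps$.

For $G_{\mu1}$ it is enough to integrate \eqref{oneeps} once, with the same
error bound. If $X$ equals $a_0$ with probability $s_0$ and $a_1$
otherwise, the variables in \eqref{one} separate, and $t_0$ is the root of
$$
\int_{t_0}^{T_1(a_0)}
\frac{P_2'(t)\,dt}{P_2(t)\bigl(1-(1-P_1(t))^{a_1-\xi_1(t)}\bigr)}
=\log\frac1{s_0},\qquad t_0>T_1(a_1).
$$

\end{document}
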